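\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=25mm]{geometry}
\usepackage[british]{babel}
\usepackage{amsthm,mathtools,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\DI}{D_I}
\newcommand{\DO}{D_O}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\TS}{\mathrm{TS}}
\newcommand{\olg}{\overline{G}}

\title{A Simpler Proof of the Equivalence Theorem for\\
Deterministic Symbolic Finite State Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider two deterministic, completely specified symbolic finite state
machines in which guards and outputs read only the current input. Huang and
Peleska proved that such machines are language equivalent if they agree on all
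sequences over a representative input set. This is a finite set that meets
every non-empty guard overlap and exposes every difference between the
corresponding output assignments. We give a simpler proof, which examines a
single pair of transitions. The first requirement shows that the state pairs
reached by representative inputs are closed under all inputs. The second shows
that the outputs at these pairs coincide. Since the two steps are independent,
the same proof gives a more general statement: the requirements may be met by
two different sets $A$ and $B$, and agreement on $A^*B$ suffices.
\end{abstract}

\section{Introduction}\label{sec:intro}
This note simplifies the proof of the main theorem of Huang and
Peleska~\cite[Theorem~4.1]{HP26} on the testing and learning of
\emph{symbolic finite state machines} (SFSMs).

\paragraph{Background.}
For deterministic finite state machines (DFSMs) with a known bound on the
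number of states, finitely many tests decide equivalence to a reference
model~\cite{Vas73,Chow78}. These methods enumerate the input alphabet. They do
not apply directly to SFSMs, whose transitions carry guards and output
functions over possibly infinite domains. Huang and Peleska close this gap
with a finite \emph{representative} input set $\Sigma_I$, defined by a
guard-overlap requirement and an output-separation requirement. Their theorem
states that two SFSMs which agree on $\Sigma_I^*$ then agree on all input
sequences.

\paragraph{Motivation.}
The proof in~\cite{HP26} is the only earlier proof of this theorem that we
know. It converts an arbitrary input sequence into a sequence over $\Sigma_I$.
Each replacement input has two tasks. It must keep both machines on their
original paths, and it must separate the two current output assignments if
that is possible. The proof is already short, but it entangles two
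requirements that need not interact.

\paragraph{Main contributions.}
We replace the conversion of sequences by an invariant: the two machines are
always in a pair of states that representative inputs can reach. This has two
effects.
\begin{itemize}
\item The proof reduces to one observation for each requirement, both about
the same pair of transitions. It needs no indexed runs, no selection of
separating witnesses and no case distinction.
\item The statement becomes more general without further argument. If $A$
satisfies the guard-overlap requirement and $B$ the output-separation
requirement, then agreement on $A^*B$ implies language equivalence. Separating
inputs are thus needed only in the last position. The original theorem follows
with $A=B=\Sigma_I$.
\end{itemize}
The invariant is a bisimulation, and proving equivalence in this way is
classical~\cite{HK71,Park81,Rut98}. Our contribution is its use to decouple
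the two requirements.

\paragraph{Assumptions.}
As in~\cite{HP26}, all machines are deterministic and completely specified,
and guards and output assignments read only the current input. Machines under
comparison share their input and output domains. The proof of the main theorem
uses only the definitions.

\paragraph{Overview.}
Sections~\ref{sec:prelim} and~\ref{sec:ris} contain these definitions.
Section~\ref{sec:mb} gives the new proof, compares it with the original and
recovers the testing result of~\cite{HP26}. Section~\ref{sec:learning}
recovers the learning result. Related work and conclusions follow in
Sections~\ref{sec:related} and~\ref{sec:conc}.

\section{Preliminaries}\label{sec:prelim}
We use the model of~\cite{HP26} and identify each guard with the set of inputs
satisfying it.

\paragraph{Symbolic finite state machines.}
Fix a non-empty input domain $\DI$ and an output domain $\DO$. A \emph{guard}
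is a set $g\subseteq\DI$, and an \emph{output assignment} is a function
$e\colon\DI\to\DO$. An SFSM $M$ consists of a finite state set $Q$, an initial
state $q_0$ and finitely many \emph{transitions} $(q,g,e,p)$ with $q,p\in Q$.
Such a transition has the \emph{label} $(g,e)$ and is \emph{enabled} at $q$ by
each $x\in g$. The machine is \emph{deterministic and completely specified} if
each input enables exactly one transition at each state. Components of a
second machine $M'$ are primed.

\paragraph{Concrete semantics.}
If $x$ enables $(q,g,e,p)$ at the current state $q$, the machine outputs
$e(x)$ and moves to $p$. We write $q\alpha$ for the state reached from $q$ by
$\alpha\in\DI^*$. Two states \emph{agree on} $T\subseteq\DI^*$ if they produce
equal output sequences for each $\alpha\in T$. Two machines agree on $T$ if
their initial states do. The \emph{language} $\Lang(M)$ is the set of finite
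input/output traces from $q_0$. Thus $\Lang(M)=\Lang(M')$ holds exactly when
$M$ and $M'$ agree on $\DI^*$. For $A,B\subseteq\DI$, let
$A^*B=\{\alpha b\mid\alpha\in A^*,\ b\in B\}$.

\paragraph{Finite instantiations.}
Allowing only inputs from a non-empty finite set $\Sigma_I\subseteq\DI$ turns
$M$ into a DFSM $M|_{\Sigma_I}$ with the same states. Agreement on
$\Sigma_I^*$, called $\Sigma_I^*$-equivalence in~\cite{HP26}, is language
equivalence of these DFSMs.

\section{Representative input sets}\label{sec:ris}
We name the two requirements individually, because the proof uses them
individually.

\begin{definition}\label{def:rep}
Let $M$ and $M'$ be SFSMs. A set $X\subseteq\DI$ satisfies \textup{(G)},
respectively \textup{(O)}, for $(M,M')$ if the corresponding statement holds
for every label $(g,e)$ of $M$ and every label $(g',e')$ of $M'$.
\begin{itemize}
\item[\textup{(G)}] \emph{Guard overlap.} If $g\cap g'$ is non-empty, it
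contains an element of $X$.
\item[\textup{(O)}] \emph{Output separation.} If $e$ and $e'$ coincide on
$g\cap g'\cap X$, they coincide on $g\cap g'$.
\end{itemize}
A finite set satisfying both is \emph{representative for $(M,M')$}.
\end{definition}

This is~\cite[Definition~3.3]{HP26}, with the second requirement written as
its contrapositive.

One might hope to prove the theorem by replacing each input, once and for all,
by a representative that satisfies the same guards. Such a representative need
not exist, as~\cite[Example~3]{HP26} already shows. Here is a small instance.

\begin{example}\label{ex:parity}
Let $\DI=\{0,1\}^3$. Suppose that both machines use the six guards $x_i=c$,
with $i\in\{1,2,3\}$ and $c\in\{0,1\}$, and only constant output assignments.
A non-empty overlap fixes at most two bits, so it meets
$\Sigma_I=\{000,011,101,110\}$. This gives (G), and (O) follows because the
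assignments are constant. However, no element of $\Sigma_I$ satisfies the same
guards as $111$.
\end{example}

\section{Model-based testing}\label{sec:mb}
We now prove the equivalence theorem.

\begin{theorem}\label{th:main}
Let $M$ and $M'$ be deterministic, completely specified SFSMs over the same
domains. Let $A\subseteq\DI$ satisfy \textup{(G)} and let $B\subseteq\DI$
satisfy \textup{(O)} for $(M,M')$. If $M$ and $M'$ agree on $A^*B$, then
$\Lang(M)=\Lang(M')$.
\end{theorem}

\begin{proof}
Let $R=\{(q_0\alpha,q_0'\alpha)\mid\alpha\in A^*\}$. Take $(q,q')\in R$ and
$x\in\DI$, and let $x$ enable $(q,g,e,p)$ and $(q',g',e',p')$. Every input in
$g\cap g'$ enables these same two transitions.
\begin{enumerate}
\item By (G), one such input lies in $A$. Hence $(p,p')\in R$.
\item By hypothesis, $q$ and $q'$ agree on $B$, so $e$ and $e'$ coincide on
$g\cap g'\cap B$. By (O), $e(x)=e'(x)$.
\end{enumerate}
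So at a pair in $R$, every input yields equal outputs and leads to a pair in
$R$. Since $(q_0,q_0')\in R$, the machines agree on every input sequence, by
induction on its length.
\end{proof}

Taking $A=B=\Sigma_I$ gives the original statement, since
$\Sigma_I^*\Sigma_I\subseteq\Sigma_I^*$.

\begin{corollary}[{\cite[Theorem~4.1]{HP26}}]\label{cor:hp}
Let $M$ and $M'$ be deterministic, completely specified SFSMs over the same
domains that agree on $\Sigma_I^*$, where $\Sigma_I$ is representative for
$(M,M')$. Then $\Lang(M)=\Lang(M')$.
\end{corollary}

\paragraph{Comparison with the original proof.}
Both proofs rest on the fact that all inputs of an overlap enable the same two
transitions. Both contain one routine induction, which in~\cite{HP26} is
implicit in step~(c) below. Given $x_1\cdots x_k$, the original proof
\begin{itemize}
\item[(a)] records the two runs as four sequences $(g_i)$, $(e_i)$, $(g_i')$
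and $(e_i')$;
\item[(b)] selects $a_i\in g_i\cap g_i'\cap\Sigma_I$ for each $i$, using (O)
if $e_i$ and $e_i'$ differ on the overlap, and (G) otherwise;
\item[(c)] observes that $a_1\cdots a_k$ has the same two runs;
\item[(d)] deduces from the outputs on $a_1\cdots a_k$ that the first case
of~(b) never occurred, and transfers the equalities back to the $x_i$.
\end{itemize}
Our proof drops the bookkeeping in~(a) and the detour through a case that is
opened in~(b) only to be excluded in~(d). Step~1 never mentions outputs, and
step~2 never mentions successor states.

This separation also accounts for the more general statement. Given a
representative set $\Sigma_I$, we may take $B=\Sigma_I$ and form $A$ by picking
one element of $\Sigma_I$ from each non-empty guard overlap. Then $|A|$ is at
most the number of guard pairs, however many output assignments occur.

\begin{example}
Let $\DI=\DO=\mathbb{Z}$, and let every guard be $\mathbb{Z}$. Suppose that $M$
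uses only the zero assignment and that $M'$ uses $e_1,\dots,e_t$, where $e_i$
is the indicator function of $\{i\}$. A set satisfies (O) exactly when it
contains $1,\dots,t$. For each $k\ge1$, Corollary~\ref{cor:hp} therefore asks
for agreement on at least $t^k$ sequences of length $k$.
Theorem~\ref{th:main}, with $A=\{1\}$ and $B=\{1,\dots,t\}$, asks for agreement
on $t$ of them.
\end{example}

\paragraph{Fault domains and test suites.}
For completeness, we recall how Huang and Peleska pass to finite test suites.
Fix a reference SFSM $M$, finite sets $G$ of guards and $E$ of assignments,
and a non-empty finite set $\Sigma_I\subseteq\DI$. Let $\Sigma_O$ consist of
the values taken on $\Sigma_I$ by the assignments in $E$ and in $M$. Call a
machine \emph{$m$-bounded} if its reachable states have at most $m$ different
input/output behaviours. A finite set $\TS\subseteq\Sigma_I^*$ is
\emph{$m$-complete} for $M|_{\Sigma_I}$ if every $m$-bounded DFSM over
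$\Sigma_I,\Sigma_O$ that agrees with $M|_{\Sigma_I}$ on $\TS$ also agrees with
it on $\Sigma_I^*$.

\begin{corollary}[{cf.~\cite[Theorem~4.2]{HP26}}]
Suppose that $\Sigma_I$ satisfies the statements \textup{(G)} and \textup{(O)}
for every label $(g,e)$ of $M$ and every $(g',e')\in G\times E$. Let $\TS$ be
$m$-complete for $M|_{\Sigma_I}$. Then an $m$-bounded SFSM $M'$ with labels in
$G\times E$ agrees with $M$ on $\TS$ if and only if $\Lang(M')=\Lang(M)$.
\end{corollary}

\begin{proof}
Removing inputs makes no new state reachable and keeps equal behaviours equal.
So $M'|_{\Sigma_I}$ is an $m$-bounded DFSM with outputs in $\Sigma_O$.
Agreement on $\TS$ therefore gives agreement on $\Sigma_I^*$. As $\Sigma_I$ is
representative for $(M,M')$, Corollary~\ref{cor:hp} applies. The converse is
immediate.
\end{proof}

\section{Model learning}\label{sec:learning}
The second application in~\cite{HP26} lifts a learned DFSM to an SFSM. The
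construction and the minimality argument below are taken from there. We apply
the equivalence theorem directly to the unknown machine, which makes the
intermediate refined machine of~\cite{HP26} unnecessary.

\subsection{Assumptions}\label{ssec:assume}
Let $M$ be an SFSM whose assignments lie in a finite set $E$. Let $\olg$ be a
finite partition of $\DI$ into non-empty classes such that each guard of $M$
is a union of classes. Let $\Sigma_I$ be a finite set that meets every class
$\varphi\in\olg$, and suppose that assignments in $E$ which coincide on
$\varphi\cap\Sigma_I$ coincide on $\varphi$. Finally, let $K$ be a DFSM over
$\Sigma_I$ that agrees with $M$ on $\Sigma_I^*$ and is \emph{minimal}: all its
states are reachable, and no two distinct states agree on $\Sigma_I^*$.

\subsection{Lifting}
For each class $\varphi$, choose $E_\varphi\subseteq E$ such that every
$e\in E$ coincides on $\varphi$ with exactly one member of $E_\varphi$. The
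lifted machine $H$ has the states and the initial state of $K$. It has the
transition $(s,\varphi,\hat e,t)$ exactly when $\hat e\in E_\varphi$ and every
$a\in\varphi\cap\Sigma_I$ takes $K$ from $s$ to $t$ with output $\hat e(a)$.

\begin{corollary}[{cf.~\cite[Theorem~5.1]{HP26}}]
Under the assumptions of Section~\ref{ssec:assume}, $H$ is deterministic and
completely specified, and $\Lang(H)=\Lang(M)$.
\end{corollary}

\begin{proof}
Fix a state $s$ of $K$ and a class $\varphi$. Let $\alpha\in\Sigma_I^*$ reach
$s$, and put $q=q_0\alpha$. Then $s$ and $q$ agree on $\Sigma_I^*$. Let
$(q,g,e,p)$ be the transition of $M$ at $q$ with $\varphi\subseteq g$. At $s$,
each $a\in\varphi\cap\Sigma_I$ produces $e(a)$ and leads to a state that
agrees with $p$ on $\Sigma_I^*$. By minimality, this state $t$ does not depend
on $a$. Since $\varphi\cap\Sigma_I\neq\emptyset$, the transitions of $H$ at
$s$ with guard $\varphi$ are the tuples $(s,\varphi,\hat e,t)$ in which
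$\hat e\in E_\varphi$ coincides with $e$ on $\varphi\cap\Sigma_I$, or
equivalently on $\varphi$. There is exactly one such $\hat e$.

Hence $H$ is deterministic and completely specified. By construction it acts
as $K$ on inputs from $\Sigma_I$, so it agrees with $M$ on $\Sigma_I^*$. Every
non-empty overlap of a guard of $M$ with a guard of $H$ is a class. Thus
$\Sigma_I$ is representative for $(M,H)$, and Corollary~\ref{cor:hp} applies.
\end{proof}

\section{Related work}\label{sec:related}

\paragraph{Testing and learning of symbolic machines.}
The closest work is that of Huang and Peleska~\cite{HP26}, to whom the two
requirements, Corollary~\ref{cor:hp} and both applications are due. They also
construct representative sets with SMT solvers, a topic we do not revisit.
Petrenko~\cite{Pet19} had earlier developed checking experiments for machines
with symbolic inputs and outputs, for different fault domains. Irie, Waga and
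Suenaga~\cite{IWS25} learn symbolic Mealy automata from finitely many
essential inputs. The outputs of their transitions are constants, and in that
case (G) implies (O).

\paragraph{Equivalence by relations on states.}
Establishing equivalence of automata by a relation that is closed under
transitions goes back at least to Hopcroft and Karp~\cite{HK71}. It is an
instance of bisimulation~\cite{Park81,Rut98}. Pous~\cite{Pous15} gives
symbolic algorithms of this kind, and Veanes et al.~\cite{VHL12} use a product
construction to decide equivalence of single-valued symbolic transducers over
a decidable theory. Our relation $R$ is the usual reachable part of the
product, formed over $A$ instead of $\DI$.

\paragraph{Smaller alphabets for reaching states.}
Kruger, Junges and Rot~\cite{KJR24} present the completeness of the W-method
as a reachability step followed by a bisimulation step. Under assumptions on
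the system, they carry out the first step with a subalphabet. Huang and
Peleska~\cite[Section~5.3]{HP26} similarly use one input per class in the
traversal part of the W-method when an input partition is known. The set $A$
in Theorem~\ref{th:main} applies the same idea to the equivalence theorem
itself, without a partition or a state bound.

\section{Conclusion}\label{sec:conc}
The equivalence theorem of Huang and Peleska consists of two independent
facts. Guard-overlap witnesses reach every state pair that arbitrary inputs
reach, and separating witnesses decide whether the outputs at such a pair
coincide. Keeping these facts apart simplifies the proof and confines
separating inputs to the last position.

\paragraph{Limitations.}
The model class is that of~\cite{HP26}. Nondeterministic machines, partial
machines and machines with registers are not covered. The set $A^*B$ is in
general infinite, so Theorem~\ref{th:main} does not by itself provide a finite
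test suite.

\paragraph{Future work.}
It remains to be measured whether choosing $A$ and $B$ separately leads to
smaller complete test suites in practice.

\section{Declaration of AI use}
This note, including its proofs, was written by an AI system. The proofs have
not been checked with a proof assistant.

\begin{thebibliography}{99}
\footnotesize

\bibitem{Chow78}
T.~S. Chow.
Testing software design modeled by finite-state machines.
\emph{IEEE Transactions on Software Engineering}, 4(3):178--187, 1978.

\bibitem{HK71}
J.~E. Hopcroft and R.~M. Karp.
A linear algorithm for testing equivalence of finite automata.
Technical Report 71-114, Cornell University, 1971.

\bibitem{HP26}
W.~Huang and J.~Peleska.
Testing and learning symbolic finite state machines.
arXiv:2609.25603, 2026.

\bibitem{IWS25}
K.~Irie, M.~Waga, and K.~Suenaga.
Active learning of symbolic Mealy automata.
In \emph{ICTAC 2025}. arXiv:2509.14694.

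\bibitem{KJR24}
L.~Kruger, S.~Junges, and J.~Rot.
Small test suites for active automata learning.
In \emph{TACAS 2024}. arXiv:2401.12703.

\bibitem{Park81}
D.~Park.
Concurrency and automata on infinite sequences.
In \emph{Theoretical Computer Science, 5th GI-Conference}, LNCS 104,
pages 167--183. Springer, 1981.

\bibitem{Pet19}
A.~Petrenko.
Toward testing from finite state machines with symbolic inputs and outputs.
\emph{Software and Systems Modeling}, 18, 2019.
doi:10.1007/s10270-017-0613-x.

\bibitem{Pous15}
D.~Pous.
Symbolic algorithms for language equivalence and Kleene algebra with tests.
In \emph{POPL 2015}. arXiv:1407.3213.

\bibitem{Rut98}
J.~J.~M.~M. Rutten.
Automata and coinduction (an exercise in coalgebra).
In \emph{CONCUR 1998}, LNCS 1466, pages 194--218. Springer, 1998.

\bibitem{Vas73}
M.~P. Vasilevskii.
Failure diagnosis of automata.
\emph{Cybernetics}, 9(4):653--665, 1973.

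\bibitem{VHL12}
M.~Veanes, P.~Hooimeijer, B.~Livshits, D.~Molnar, and N.~Bj{\o}rner.
Symbolic finite state transducers: algorithms and applications.
In \emph{POPL 2012}, pages 137--150. ACM, 2012.

\end{thebibliography}
\end{document}
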